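# The Optimal Error Bound for Randomized Step Sizes in Online Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the choice of step sizes can improve the error bound of additive online classifiers. The examples lie in the unit ball of $R^n$ and are separable with a known margin $1/U$. The sequence may have any length and is fixed in advance. For each fixed $n\ge3$, the best randomized rule with nonnegative steps makes $(K_n+o(1))U^2$ expected errors in the worst case as $U\to\infty$, where $K_n$ is explicit. This constant equals $1/2$ for $3\le n\le9$, exceeds $1/2$ for $n\ge10$, and tends to $1$ as $n\to\infty$. Rules that may also take negative steps still make at least $(1/6-o(1))U^2$ expected errors. We add lower bounds for regression and for prediction-based cost-sensitive updates.

**Running title:** Optimal Randomized Step Sizes.

**Key-words:** Online learning, passive-aggressive algorithms, step sizes, randomization, lower bounds.

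## 1 Introduction

Many online classifiers add a multiple of the current instance to a weight vector and differ only in how they choose that multiple. The perceptron and the passive-aggressive algorithms of Crammer et al. [2] are of this kind. Censor, Reich and Zaslavski [1] gave a framework that leaves the step size open, subject to general conditions, and bounded the number of errors for every admissible choice. For unit instances and a separator of norm $U$ with zero hinge loss, the best value of their bound is $U^2$, which is also Novikoff's bound [10]. We ask what the best choice of step sizes achieves when it may use the whole past, unlimited computation and private randomness.

The usual proof that $U^2$ is sharp uses about $U^2$ orthogonal instances. The lower bounds for additive algorithms in [6] and for first-order online methods in [11] also use a growing dimension. In a fixed dimension, cutting-plane learners make only $O(\log U)$ errors, see [9], so a polynomial lower bound there has to come from the form of the update. Hard examples are known for particular rules, such as the relaxation method with a fixed parameter [3] and the perceptron in the plane [4]. Lower bounds for predetermined step sizes in smooth minimization appear in [8]. We know of no published bound of order $U^2$ that covers all adaptive step-size rules in a fixed dimension.

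We prove such a bound, with its exact leading constant, for sequences that are fixed in advance and have unrestricted length. Let $\omega$ be uniformly distributed on the unit sphere of $R^{n-2}$, and set

$$\Phi(s):=\mathbf P(\omega_1\le s),\qquad K_n:=\max_{0\le s\le1}\frac{\Phi(s)}{(1+s)^2}.\tag{1.1}$$

For fixed $n\ge3$, the optimal worst-case expected number of errors with nonnegative steps is $(K_n+o(1))U^2$. It is attained, when $U$ is known, within the framework of [1]. Deterministic rules cannot improve on $\lfloor U^2\rfloor$. Thus randomized steps halve the bound precisely in dimensions three to nine, and their advantage vanishes as the dimension grows.

It is familiar from Littlestone and Warmuth [7] that randomizing the *prediction* can halve an error bound. A step-size rule, however, must store its randomness in the weight vector before it sees the next instance. Our lower bound confines this stored perturbation to a unit ball of dimension $n-2$. From $n=10$ on, such a perturbation is too small in a typical direction to give the full factor of two.

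Section 2 treats binary classification and contains the main result. Section 3 treats regression, and Section 4 treats multiclass and cost-sensitive problems.

## 2 Binary classification

An *example* is a pair $(x^t,y_t)\in R^n\times\{+1,-1\}$. The weights are

$$w^1=0,\qquad w^{t+1}=w^t+\tau_ty_tx^t,\tag{2.1}$$

and the loss is $\ell_t:=\max\{0,1-y_t\langle w^t,x^t\rangle\}$. Round $t$ is an *error* if $y_t\langle w^t,x^t\rangle\le0$. We write $M$ for the number of errors, which is $\mathrm{card}(E_1)$ in [1].

The framework [1, Algorithm 2.1] has parameters $0<\gamma_1<2$ and $\kappa>0$, and requires

$$0\le\tau_t\le\gamma_1\ell_t/\|x^t\|^2,\qquad \tau_t\ge\kappa\ \text{ on every error}.\tag{2.2}$$

If $y_t\langle u,x^t\rangle\ge1$ for all $t$, then $M\le\|u\|^2/(\kappa(2-\gamma_1))$ by [1, Theorem 2.3]. For unit instances the first round forces $\kappa\le\gamma_1$, so this bound is never below $\|u\|^2$.

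A *rule* chooses $\tau_t\in R$ as a measurable function of the first $t$ examples and a random seed. It is *nonnegative* if $\tau_t\ge0$ always. For $U\ge1$, let $\mathcal S(n,U)$ consist of the finite sequences of examples such that $\|x^t\|\le1$ and, for some $u$ with $\|u\|\le U$, we have $y_t\langle u,x^t\rangle\ge1$ for all $t$. After enlarging $u$ we may assume that $\|u\|=U$. Define

$$V(n,U):=\inf_{\text{nonnegative rules}}\ \sup_{\mathcal S(n,U)}\ \mathbf EM.\tag{2.3}$$

Unless stated otherwise, $n\ge3$ and $k:=n-2$. We use a parameter $0<\eta<1/8$. The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on $n$ and $\eta$.

**Lemma 2.1** *There is a rotationally invariant random vector $\xi\in R^k$ with $\|\xi\|\le1$ such that*

$$\mathbf P(\xi_1\ge1-\ell)\le K_n\ell^2\quad\text{for all }\ell\ge0.\tag{2.4}$$

*Moreover, $K_n=1/2$ for $3\le n\le9$, $1/2<K_n<1$ for $n\ge10$, and $K_n\to1$.*

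**Proof.** Taking $s=0$ in (1.1) gives $K_n\ge1/2$. The quotient in (1.1) is below $1$ for every $s$, so $K_n<1$.

The first coordinate of a uniform unit vector in $R^d$, $d\ge7$, has density $b_d(1-x^2)^{(d-3)/2}$ on $[-1,1]$. The constants $b_d$ increase with $d$, and

$$b_7=\frac{15}{16}<1<\frac{16}{5\pi}=b_8.\tag{2.5}$$

Put $d:=\max\{k,7\}$ and $r:=\min\{1,b_d\}$. Let $\xi$ consist of the first $k$ coordinates of a uniform point on the sphere of radius $r$ in $R^d$. Then $\xi_1$ has density

$$q(x)=(b_d/r)(1-x^2/r^2)^{(d-3)/2},\qquad |x|<r.$$

On $[0,r)$, the function $\ln(q(x)/(1-x))$ is nonnegative at $0$ and has second derivative

$$-\tfrac{d-3}{2}\left((r-x)^{-2}+(r+x)^{-2}\right)+(1-x)^{-2}<0.$$

Hence $q(x)-(1-x)$ is nonnegative on an initial part of $[0,1]$ and nonpositive on the rest. Its integral over $[0,1]$ is zero. Therefore $\mathbf P(\xi_1\ge s)\le(1-s)^2/2$ for $0\le s\le1$, which proves (2.4) for $\ell\le1$.

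Now let $\ell=1+s$ with $s\ge0$. If $k\le7$, then $q\le1$, and so

$$\Phi(s)\le\mathbf P(\xi_1\le s)\le\tfrac12+s\le\tfrac12(1+s)^2.$$

The first inequality holds because $\xi/\|\xi\|$ is uniform and $\|\xi\|\le1$. This gives $K_n=1/2$ and, by symmetry, (2.4).

If $k\ge8$, then $\xi$ has the law of $\omega$, and (2.4) follows from (1.1). The derivative of $\Phi(s)/(1+s)^2$ at $0$ is $b_k-1>0$, so $K_n>1/2$. Finally, $\mathbf E\omega_1^2=1/k$ implies that $\Phi(s)\to1$ for every $s>0$, and hence $K_n\to1$. ■

Our algorithm follows a passive-aggressive reference vector $v$ and tries to keep the actual weight at a random offset from it. Drawing one perturbation for many rounds is an idea from perturbed-leader methods [5]. Here the offset must be built from nonnegative steps, inside a $k$-dimensional subspace that is discovered online.

Write $z^t:=y_tx^t/\|x^t\|$, so that $\langle u,z^t\rangle\ge1$. A *move of length* $\sigma$ adds $\sigma z^t$ to the weight. We shall repeatedly use the identity

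$$\|v-u\|^2-\|v+\sigma z-u\|^2=\sigma\big(2\langle u,z\rangle-2\langle v,z\rangle-\sigma\big),\qquad\|z\|=1.\tag{2.6}$$

**Algorithm 2.2** ***Randomized Step Sizes for Binary Classification***

**Initialization:** *Set $w=0$ and $I_0:=\lceil U^{3/2}\rceil$. Draw $I$ uniformly from $\{1,\dots,I_0\}$.*

**Opening stage:** *Make a move of length $1$ on each error, and no other move, until $\lceil\eta U^2\rceil$ errors have occurred.*

**Main stage:** *Run $I$ epochs. At the start of each epoch set $v:=w$, let $F$ and $B$ be zero $n\times k$ matrices, and draw a fresh copy $\zeta$ of $(1-2\eta)\xi$. During the epoch the weight is $w=v+B\zeta$. Given $z=z^t$, put $m:=\langle v,z\rangle$ and carry out the first case that applies.*

*(1) If $m>n$, do nothing.*

*(2) If the distance from $z$ to the range of $F$ exceeds $\eta$, add $nz$ to $v$. If $F$ has a zero column, replace the first such column by the normalized component of $z$ orthogonal to the range of $F$. If it has none, the epoch is complete.*

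*(3) If $\|(F-B)^\top z\|>\eta$, add $nz$ to $v$ and add $zz^\top(F-B)$ to $B$.*

*(4) Otherwise put $\ell:=1-m$, and add $\ell z$ to $v$ if $\ell\ge\eta$.*

**Closing stage:** *Let $w_*$ be the weight after epoch $I$. From then on, make a move of length $\|w_*\|/U$ on each error, and no other move.*

Each case changes $w$ by a multiple of $z$, so this is a rule. Case (3) is a Kaczmarz projection of the columns of $B$ toward those of $F$.

**Lemma 2.3** *Fix a sequence in $\mathcal S(n,U)$, and condition on the run up to the start of an epoch. Let $w_0$ be the weight at that time, and let $w$ be the weight when the epoch is complete or the sequence ends. There is a number $G\ge0$, not depending on $\zeta$, with the following properties.*

*(a) Each move has length $0$ or at least $\eta$, and the latter holds on every error. All weights of the epoch lie within $\|w_0-u\|+C$ of $u$.*

*(b) $\mathbf E\|w-u\|^2\le\|w_0-u\|^2-G+C$.*

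*(c) The expected number of errors in the epoch is at most $K_n(1-4\eta)^{-2}G+C$.*

*(d) If the epoch is complete, then a closing stage started from $w$ makes at most $CU(1+G)$ errors.*

**Proof.** The cases that occur, the length of the epoch and the values of $v,F,B$ do not depend on $\zeta$.

A new column of $F$ raises the squared Frobenius norm of $F-B$ by $1$, because the corresponding column of $B$ is still zero. Case (3) lowers this squared norm by $\|(F-B)^\top z\|^2>\eta^2$. Hence case (2) occurs at most $k+1$ times and case (3) at most $k/\eta^2$ times. Call these rounds *special*. The nonzero columns of $F$ are orthonormal, so in operator norm

$$\|F-B\|\le\sqrt k,\qquad\|B\|\le1+\sqrt k\le n.\tag{2.7}$$

It follows that case (1) is never an error, and that a special round has a move of length at least $n-\sqrt k\ge1$.

In case (4) we have $1-\eta\le\|F^\top z\|\le1$, and thus $1-2\eta\le\|B^\top z\|\le1+\eta$. The margin $\langle v+B\zeta,z\rangle$ therefore has the law of $1-\ell-\lambda\xi_1$ for some $\lambda\in[1-4\eta,1-\eta]$. If $\ell<\eta$, it is positive. If $\ell\ge\eta$, call the round *regular*. By (2.4), a regular round is an error with probability

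$$\mathbf P(\lambda\xi_1\ge1-\ell)\le\mathbf P(\xi_1\ge1-\ell/\lambda)\le K_n(1-4\eta)^{-2}\ell^2.\tag{2.8}$$

Set

$$G:=\sum_{\text{regular}}\ell^2+\sum_{\text{special}}\big(\langle u,z\rangle+(n-m)\big).\tag{2.9}$$

On special rounds both $\langle u,z\rangle$ and $n-m$ are nonnegative. Thus (2.8) gives (c).

By (2.6), a regular round lowers $\|v-u\|^2$ by at least $\ell^2$. The special rounds displace $v$ by at most $C$ in total, and $\|B\zeta\|\le n$. This completes (a).

A special round lowers $\|v-u\|^2$ by $2n(\langle u,z\rangle+n-m)-3n^2$. Hence the final $v$ satisfies $\|v-u\|^2\le\|w_0-u\|^2-G+C$. Since $\mathbf E\zeta=0$, we have $\mathbf E\|w-u\|^2\le\|v-u\|^2+n^2$, and (b) follows.

For (d), let $z_1,\dots,z_{n-1}$ be the vectors for which case (2) occurred, and let $P$ be the orthogonal projection onto their span. Each is at distance more than $\eta$ from the span of the earlier ones. Their Gram matrix thus has determinant at least $\eta^{2(n-1)}$ and eigenvalues at most $n$. Consequently,

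$$\|Ph\|\le C\max_i|\langle h,z_i\rangle|\quad\text{for all }h\in R^n.$$

By (2.9), $0<\langle u,z_i\rangle\le G$, and $|m|\le n+G$ on the round of $z_i$. The path of $v$ has length at most $G/\eta+C$. Together with (2.7), these facts give

$$\|Pu\|+\|Pw\|\le C(1+G).\tag{2.10}$$

All moves are nonnegative, so the opening stage ensures that $\langle u,w\rangle\ge\eta U^2$. In particular, $\|w\|\ge\eta U$. Put $\bar u:=u/U$, $\bar w:=w/\|w\|$, $a:=\|P\bar u\|$ and $b:=\|P\bar w\|$. The kernel of $P$ is a line, and therefore

$$\langle\bar u,\bar w\rangle=|\langle\bar u,\bar w\rangle|\ge(1-a)(1-b)-ab=1-a-b\ge1-C(1+G)/U.$$

Let $\sigma:=\|w\|/U$. By (2.6) with $\sigma u$ in place of $u$, each error of the closing stage lowers the squared distance to $\sigma u$ by at least $\sigma^2$. The number of these errors is thus at most

$$\|w/\sigma-u\|^2=2U^2(1-\langle\bar u,\bar w\rangle)\le CU(1+G),$$

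which proves (d). ■

**Theorem 2.4** *Algorithm 2.2 is a nonnegative rule, and on every sequence in $\mathcal S(n,U)$ it satisfies*

$$\mathbf EM\le\big(K_n(1-4\eta)^{-2}+\eta\big)U^2+CU^{3/2}.\tag{2.11}$$

**Proof.** Nonnegativity follows from Lemma 2.3(a). Consider an auxiliary run that performs $I_0$ epochs, or as many as the sequence allows. It is independent of $I$, and the actual run agrees with it through epoch $I$. Let $G_i$ be the number (2.9) for its $i$-th epoch, with $G_i=0$ if that epoch never starts.

By (2.6), the opening stage ends with $\|w-u\|\le U$. Summing Lemma 2.3(b) gives

$$\sum_{i=1}^{I_0}\mathbf EG_i\le U^2+CI_0.$$

By Lemma 2.3(c), the main stage contributes at most $K_n(1-4\eta)^{-2}U^2+CI_0$ expected errors. By Lemma 2.3(d), the closing stage contributes at most

$$\frac{CU}{I_0}\sum_{i=1}^{I_0}(1+\mathbf EG_i)\le CU^{3/2}.$$

Adding the errors of the opening stage yields (2.11). ■

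For the lower bound we use random sequences that are independent of the rule's seed. Such a sequence consists of finitely many *phases*. Each phase has a *leading example* and a *pool* of at most $N$ examples. The leading example is presented first, and then a coin is tossed repeatedly. With probability $p\le1/2$ a toss ends the phase. Otherwise a uniformly chosen member of the pool is presented.

A phase *ends well* if its final weight would make no error on any member of its pool.

**Lemma 2.5** *For every rule, the probability that some phase does not end well is at most $2pN\,\mathbf EM$.*

**Proof.** Let $Y$ count the tosses made while the current weight errs on some member of the current pool. Given the past, each such toss ends the phase with probability $p$, and produces an error with probability at least $(1-p)/N$. Thus the expected number of phases that do not end well is $p\,\mathbf EY$, while $\mathbf EM\ge\mathbf EY/(2N)$. ■

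These sequences are almost surely finite. By averaging, a lower bound on $\mathbf EM$ for a random sequence is also a lower bound for the supremum over fixed sequences.

**Theorem 2.6** *For every fixed $n\ge3$,*

$$\lim_{U\to\infty}V(n,U)/U^2=K_n.\tag{2.12}$$

*The lower bound holds even if the rule is told the separator $u$.*

**Proof.** The upper bound follows from Theorem 2.4 by letting $U\to\infty$ and then $\eta\to0$.

For the lower bound, let $s$ attain the maximum in (1.1), and put $\ell:=1+s+3\eta$. Let $U$ be large and fix $u$ with $\|u\|=U$. All labels will be $+1$.

*The sequence.* A *frame* is an orthonormal pair $g,a$ with $u=\alpha g+\beta a$, where $\alpha>1$ and $\beta>0$. Let $L$ be the $k$-dimensional orthogonal complement of the pair. For a unit vector $f\in L$, set

$$x(f):=\alpha^{-1}g+(1-\alpha^{-2})^{1/2}f.\tag{2.13}$$

Then $\|x(f)\|=1$ and $\langle u,x(f)\rangle=1$.

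Each phase has a frame. Its pool consists of the instances $x(f)$ for $f$ in a net of $N=N(n,\eta)$ unit vectors of $L$, chosen so that $\min_f\langle h,f\rangle\le-\|h\|/(1+\eta)$ for all $h\in L$. If the phase ends well with weight $w$, and $\alpha$ is large, then

$$\langle w,g\rangle>0,\qquad\|P_Lw\|\le(1+2\eta)\langle w,g\rangle/\alpha,\tag{2.14}$$

where $P_L$ is the orthogonal projection onto $L$.

Phase $0$ has $\alpha^2=\eta U^2$ and is led by any member of its pool. When a phase ends, draw a unit vector $f\in L$ uniformly and define

$$\begin{aligned}
\beta'&:=(\beta^2-\ell^2)^{1/2},& h&:=(\beta'f+\ell a)/\beta,& a'&:=(\beta'a-\ell f)/\beta,\\
\alpha'&:=(\alpha^2+\ell^2)^{1/2},& g'&:=(\alpha g+\ell h)/\alpha',& f'&:=(\alpha h-\ell g)/\alpha'.
\end{aligned}\tag{2.15}$$

These are two plane rotations, so $g',a',f'$ are orthonormal. Also, $u=\alpha'g'+\beta'a'$. The next phase uses the frame $g',a'$ and the rotated net. Its leading instance is $x(f')$, formed in the new frame.

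We use phases $0,\dots,J$, where $J:=\lfloor(1-2\eta)U^2/\ell^2\rfloor$, and take $p:=U^{-3}$. Both $\alpha^2$ and $\beta^2$ stay in $[\eta U^2,U^2]$.

Fix a nonnegative rule. We may assume that $\mathbf EM\le U^2$, since otherwise there is nothing to prove. By Lemma 2.5, all phases end well with probability $1-O(U^{-1})$.

*One transition.* Let $\theta_j:=\langle w,a\rangle/\langle w,g\rangle$ at the end of phase $j$, in the frame of that phase. Let $A_j$ be the event that, for all $i\le j$, phase $i$ ends well and $|\theta_i|\le U^{-1/2}$. If phase $0$ ends well, then $\theta_0=0$, because its instances are orthogonal to $a$.

Condition on the seed and on the history through phase $j<J$, and suppose that $A_j$ holds. Only signs and ratios will matter, so normalize the final weight to have $\langle w,g\rangle=\alpha$. By (2.14), the variable $X:=\langle w,f\rangle$ has the law of $\rho\omega_1$ for some $0\le\rho\le1+2\eta$. From (2.15),

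$$\begin{aligned}
\langle w,h\rangle&=X+O(U^{-1/2}),&\langle w,g'\rangle&=\alpha(1+O(U^{-2})),\\
\langle w,f'\rangle&=X-\ell+O(U^{-1/2}),&\langle w,a'\rangle&=(\alpha\beta'\theta_j-\ell X)/\beta.
\end{aligned}\tag{2.16}$$

The margin on the next leading example is therefore

$$1+X-\ell+O(U^{-1/2}).\tag{2.17}$$

For large $U$ this is negative whenever $X\le s+2\eta$. That event has conditional probability at least $\Phi(s)$.

*The ratios stay small.* During the next phase, $\langle w,a'\rangle$ is constant by (2.13). The positive quantity $\langle w,g'\rangle$ cannot decrease, since the steps are nonnegative. Whatever steps the rule chooses, (2.16) thus gives

$$|\theta_{j+1}|\le(1+CU^{-2})\left|\frac{\beta'}{\beta}\theta_j-\frac{\ell X}{\alpha\beta}\right|.$$

Since $X$ has mean zero, the conditional expectation of $\theta_{j+1}^2$ is at most $(1+CU^{-2})\theta_j^2+CU^{-4}$.

Put $Z_0:=0$. Let $Z_{j+1}:=\theta_{j+1}^2$ on $A_j$ and $Z_{j+1}:=Z_j$ elsewhere. Then

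$$\mathbf EZ_{j+1}\le(1+CU^{-2})\mathbf EZ_j+CU^{-4}.$$

As $J\le U^2$, we obtain $\mathbf EZ_J=O(U^{-2})$. If all phases end well but $A_J$ fails, then $Z_J>U^{-1}$. Markov's inequality now gives $\mathbf P(A_J)=1-O(U^{-1})$.

Counting only the errors on leading examples, we conclude that

$$\mathbf EM\ge J\,\Phi(s)\,\mathbf P(A_J)\ge\frac{(1-2\eta)\Phi(s)}{(1+s+3\eta)^2}\,U^2-CU.$$

The constants do not depend on the rule. Letting $U\to\infty$ and then $\eta\to0$ proves (2.12). ■

### 2.1 Special cases and variants

**The framework (2.2).** The limit (2.12) is unchanged if we admit only rules that satisfy (2.2), for a prescribed $\gamma_1$ and a sufficiently small $\kappa$ that may depend on $U$.

Indeed, by Lemma 2.3(a) and the proof of part (d), all weights of Algorithm 2.2 have norm at most $D:=CU^{3/2}$. Multiply all its steps by $\gamma_1/(4D)$, which does not change the errors. The weights now have norm at most $1/2$, so $\ell_t\ge1/2$. Every move has length at most $\gamma_1/2$, and every move on an error has length at least $\kappa:=\gamma_1\eta/(4D)$. Since $\|x^t\|\le1$, condition (2.2) holds.

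**Rescaled weights.** Multiplying the weight by a positive number has the same effect on predictions as dividing all later steps by that number. Theorem 2.6 therefore also covers algorithms that shrink or normalize their weights.

**Deterministic rules.** For $n\ge3$ the optimal deterministic bound is exactly $\lfloor U^2\rfloor$, even with steps of either sign. The perceptron attains it.

For the converse we adapt the usual orthogonality argument. While the distance from $u$ to the span of $w^t$ is at least $1$, there is a unit vector $x^t\perp w^t$ with $\langle u,x^t\rangle=1$. With label $+1$ this is an error. Since $w^{t+1}$ lies in the span of $w^t$ and $x^t$, the squared distance falls by at most $1$. This can be repeated $\lfloor U^2\rfloor$ times.

**The plane.** The assumption $n\ge3$ is necessary. For $n=2$, keep the weight pointing at the midpoint of the arc of directions that correctly classify all examples on which an error occurred. After the first error this arc has length $\pi$. Each later error at least halves it. The new midpoint lies strictly between $w^t$ and $z^t$, so a positive step reaches it. The arc never becomes shorter than $2/U$, and hence $V(2,U)\le\log_2(\pi U)$.

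**Steps of either sign.** Negative steps can enlarge the ratio $\theta_j$ in the proof of Theorem 2.6. They cannot change the sign of its numerator within a phase, and this suffices for a quadratic bound.

**Theorem 2.7** *For $n\ge3$, every rule, including one that takes negative steps, satisfies $\sup_{\mathcal S(n,U)}\mathbf EM\ge(1/6-o(1))U^2$ as $U\to\infty$, uniformly over the rules.*

**Proof.** It suffices to treat $n=3$. Use the preceding construction with $s=0$, so that $\ell=1+3\eta$. After (2.15), rotate once more:

$$g'':=g'\cos\varphi+a'\sin\varphi,\qquad a'':=a'\cos\varphi-g'\sin\varphi,\qquad\varphi:=\arctan\frac{\ell^2}{\alpha\beta}.$$

The next phase uses the frame $g'',a''$ and is led by $x:=x(f')$, formed in that frame. Its coefficient $\alpha''=\langle u,g''\rangle$ satisfies

$$(\alpha'')^2=\alpha^2+3\ell^2+O(U^{-2}).$$

We can therefore make $(1-2\eta-o(1))U^2/(3\ell^2)$ transitions while keeping $\beta^2\ge\eta U^2$. As before, we may assume that all phases end well with probability $1-O(U^{-1})$.

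We claim that $\langle w,a\rangle\le0$ in every phase whose predecessors all ended well. This inner product is constant within a phase and is zero in phase $0$. Suppose the claim holds in a phase that ends well. After normalization, its final weight is

$$w=w_0-ba,\qquad w_0=\alpha g+Xf,\qquad b\ge0,\qquad|X|\le1+2\eta.$$

Applying (2.16) to $w_0$ gives, for large $U$,

$$\langle w_0,a''\rangle=-\frac{\ell\cos\varphi}{\beta}\big(X+\ell+O(U^{-2})\big)<0.$$

Since $\langle a,a''\rangle>0$, the claim passes to the next phase.

The inner products of $a$ with $f'$ and with $g''$ are also positive. Hence

$$\langle w,x\rangle\le\langle w_0,x\rangle=1+X-\ell+o(1).$$

This is negative when $X\le0$, which has conditional probability at least $1/2$. Summing over the transitions and letting $\eta\to0$ completes the proof. ■

We have not determined the optimal constant for steps of either sign. It lies between $1/6$ and $K_n$.

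## 3 Regression

In regression the targets $y_t$ are real, and $\varepsilon>0$ is the insensitivity parameter. The set $E_\varepsilon$ of [1] consists of the rounds with $|\langle w^t,x^t\rangle-y_t|\ge2\varepsilon$, which we now call errors. For unit instances, a predictor of norm $U$ with zero loss, and the basic passive-aggressive step, [1, Theorem 3.3] gives $\mathrm{card}(E_\varepsilon)\le U^2/\varepsilon^2$. We allow any rule with $w^1=0$ and $w^{t+1}=w^t+\tau_tx^t$, where $\tau_t\in R$.

**Theorem 3.1** *Let $U\ge10\varepsilon$. For every rule there is a finite sequence of unit instances in $R^2$, with $y_t=\langle u,x^t\rangle$ and $\|u\|=U$, on which $\mathbf E\,\mathrm{card}(E_\varepsilon)\ge U^2/(200\varepsilon^2)$.*

**Proof.** We combine Lemma 2.5 with the familiar example of slowly rotating lines. Put $s:=8\varepsilon/U$, $\delta:=\arcsin s$ and $J:=\lfloor1/(3s^2)\rfloor+1$. Let

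$$v_j:=(\cos j\delta,\sin j\delta),\qquad d_j:=(-\sin j\delta,\cos j\delta),\qquad u:=Ud_0.$$

Phase $j$, for $0\le j\le J$, uses only the instance $v_j$. The number $r_j:=\langle u-w,d_j\rangle$ is constant during that phase, and $r_0=U$.

Suppose that all phases end well. At the end of phase $j$, the residual $b:=\langle u-w,v_j\rangle$ satisfies $|b|<2\varepsilon=sU/4$. If $r_j\ge U/2$, then

$$\langle u-w,v_{j+1}\rangle=b\cos\delta+sr_j\ge2\varepsilon,\qquad r_{j+1}=r_j\cos\delta-sb\ge(1-\tfrac32s^2)r_j.$$

By induction and Bernoulli's inequality, $r_j\ge U(1-\frac32js^2)\ge U/2$ for all $j<J$. Thus phases $1,\dots,J$ all begin with an error.

Take $p:=1/(100J)$. Either the expected number of errors exceeds $J$, or Lemma 2.5 shows that all phases end well with probability at least $0.98$. In both cases the expectation is at least $0.98J>U^2/(200\varepsilon^2)$. Averaging gives the required sequence. ■

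## 4 Multiclass and cost-sensitive problems

Take two labels $\pm1$, one relevant label per instance, unit costs, the features $\phi(x,\pm1)=\pm x/2$ and $\gamma_2=1$. Then the multiclass framework [1, Algorithm 4.1] and the max-loss variant of the cost-sensitive framework [1, Algorithm 5.1] both reduce to (2.1) and (2.2). On these problems their optimal constant is therefore $K_n$.

The prediction-based form of [1, Algorithm 5.1] changes the weight only on errors. This restriction removes the whole gain from randomization.

**Theorem 4.1** *For every $U\ge2$ there is a sequence in $\mathcal S(3,U)$ on which $M\ge U^2-2$ for every choice of nonnegative steps that vanish outside the errors.*

**Proof.** Let $N$ be a large integer and put $\delta:=2\pi/N$. Take $u:=(0,0,U)$, $y_t:=1$ and

$$x^t:=\big((1-U^{-2})^{1/2}\cos t\delta,\ (1-U^{-2})^{1/2}\sin t\delta,\ U^{-1}\big),\qquad1\le t\le N\lceil U^2\rceil.$$

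Suppose that $M<U^2-2$, and write $\bar w:=w/\|w\|$. Some full turn of $N$ rounds contains no error. During it the weight is constant and has positive margin on all $N$ instances. If $r$ is the norm of the first two coordinates of its direction $\bar w$, then

$$(1-r^2)^{1/2}>r(U^2-1)^{1/2}\cos(\delta/2).$$

This implies that

$$\langle u,\bar w\rangle^2=U^2(1-r^2)>U^2-\cos^{-2}(\delta/2).\tag{4.1}$$

The first nonzero weight has $\langle u,\bar w\rangle=1$ and a positive margin on the next round. All later weights are nonzero. A nonnegative step along $x^t$ cannot decrease $\langle\bar w,x^t\rangle$, and $\|x^{t+1}-x^t\|\le\delta$. Since there are fewer than $U^2$ errors, every later error satisfies

$$-U^2\delta\le\langle\bar w^t,x^t\rangle\le0.$$

The Gram matrix of $\bar w^t$ and $x^t$ then has eigenvalues at least $1-U^2\delta$. Projecting $u$ onto their span gives

$$\langle u,\bar w^{t+1}\rangle^2\le\frac{\langle u,\bar w^t\rangle^2+1}{1-U^2\delta}.$$

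Hence every nonzero weight satisfies $\langle u,\bar w\rangle^2\le(U^2-2)(1-U^2\delta)^{-U^2}$. This contradicts (4.1) once $N$ is large enough in terms of $U$. ■
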